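\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sz}{\tilde z}
\DeclareMathOperator{\eCMI}{eCMI}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
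\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\er}{er}
\allowdisplaybreaks

\title{The vanishing information complexity of VC learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke and Wang \cite{HW26} showed that a class of VC-dimension $d$ can be learned from $n$ realizable examples with error $O(d/n)$ and evaluated Conditional Mutual Information (eCMI) $O(d)$. We ask how much of this information is still needed when the target error $\eps$ is larger. We construct a learner with worst-case eCMI $O(d/\log(\eps n/d))$. Thus eCMI can be any small multiple of $d$ at an error of the optimal order, and it can tend to zero whenever $\eps n\to\infty$. The construction also applies to multiclass and partial concept classes, and for these we prove a matching lower bound. For total binary classes the decay is faster: it is polynomial in $\eps n$ for each fixed $d$.
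\end{abstract}

\tableofcontents

\section{Introduction}
In realizable PAC learning \cite{VC74,Val84}, a learner sees $n$ independent examples labeled by an unknown member of a class $\cH$ and must predict the label of a new one. If $\cH$ has VC-dimension $d$, the best expected error is of order $d/n$ \cite{EHKV89,HLW94}. This paper concerns what the predictions of an accurate learner must reveal about its training set.

\paragraph{Generalization with Mutual Information.}
A learner generalizes if its output has small mutual information with its input \cite{RZ16,XR17}, but already for thresholds this information cannot be kept bounded \cite{BMNSY18,LM20}. Steinke and Zakynthinou \cite{SZ20} instead condition on $n$ pairs of examples, one of each pair being used for training. CMI measures what the output reveals about the $n$ choices, and eCMI measures what the $2n$ losses reveal about them. So eCMI also limits membership inference by an observer who knows all candidates and sees the loss on each.

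\paragraph{Conditional Mutual Information and Related Work.}
Empirical risk minimizers have eCMI $O(d\log n)$, and for proper learners with training error $O(d/n)$ no bound in terms of $d$ alone is possible \cite{SZ20,HDMR21}. Hanneke and Wang \cite{HW26} obtained worst-case eCMI $O(d)$ with a randomized Majority-of-5, for binary and for multiclass learning. We know of no smaller bound for general VC classes, even when the target error is a fixed constant. Finite classes admit vanishing CMI at fixed error through differential privacy \cite{SZ20}, but private learning requires finite Littlestone dimension \cite{ALMM19}. Trade-offs between accuracy and information are known in stochastic convex optimization, for CMI \cite{ADHLR24} and for the information in the losses \cite{Yue26}.

Averaging over subsamples and rounding at random is a standard way to make one prediction stable, private or replicable \cite{DF18,DF20,SBW24,HIY25}, and noise has been used to convert stability into bounds on evaluated information \cite{SZ20,HRVG21}. For eCMI the usual calculation gains nothing. Sampling at rate $\theta$ reduces the information per uncertain prediction to about $\theta$, but it raises the number of uncertain predictions to about $d/\theta$.

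\paragraph{Main Result.}
We show that the order $d$ is nevertheless not a floor. Write $w=\eps n/d$ for the ratio of the target error to the optimal rate. Any base learner with expected error $O(d/m)$ on $m$ examples can be converted into a learner with error $\eps$ and worst-case eCMI $O(d/\log w)$ (Theorem~\ref{thm:upper}). This is the exact order for the hardest multiclass and partial classes of dimension $d$ (Theorem~\ref{thm:lower}). For total binary classes of VC-dimension $d\ge2$, the least eCMI lies between $\Omega(d/w)$ and $O(d^2w^{-1/(240d)})$ (Theorem~\ref{thm:binary}). In particular, for such a class, vanishing eCMI is possible exactly when $\eps n\to\infty$, whatever its Littlestone dimension.

\paragraph{Overview of Techniques.}
We run the Majority-of-5 of \cite{HW26} at $J$ geometrically spaced sampling rates, average the resulting prediction probabilities, and round independently at each point. The fluctuations caused by different rates are nearly orthogonal, so averaging saves a factor $J$. The idea resembles the logarithmic cutoff of potential theory. The lower bound combines a Ramsey argument, in the manner of \cite{ALMM19,LM20}, with fingerprinting \cite{Tar08,BUV14} in its score form \cite{CWZ23}. It uses a scale-invariant random graph that contains all sampling rates at once. For total binary classes we hide the fluctuations behind a Gaussian process whose covariance is that of the vote itself.

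\section{Preliminaries}
The domain $\cX$ and the label set $\cY$ are countable. This allows an independent coin for each point, and no bound depends on the size of either set. A class $\cH$ consists of total or partial functions from $\cX$ to $\cY$. A sequence of examples, or a distribution, is \emph{realizable} if some $h\in\cH$ is defined and correct on all of its examples. Learners may be randomized and may output any function in $\cY^\cX$. The loss is the 0-1 loss.

\subsection{Evaluated CMI}
\begin{definition}[\cite{SZ20}]
A supersample is an array $\sz=(z_{i,s})_{i\in[n],s\in\{\pm1\}}$ of examples $z_{i,s}=(x_{i,s},y_{i,s})$. Let $\sigma$ be uniform on $\{\pm1\}^n$, let $\sz_\sigma=(z_{i,\sigma_i})_{i\in[n]}$, and let $L$ be the vector of the $2n$ losses of $A(\sz_\sigma)$ on $\sz$. The worst-case and distributional eCMI of $A$ are
\[
\eCMI(A)=\sup_{\sz\text{ realizable}}I(L;\sigma),\qquad
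\eCMI_\D(A)=I(L;\sigma\mid\tilde Z),\quad \tilde Z\sim\D^{2n},
\]
where $\tilde Z$ is independent of $\sigma$. For realizable $\D$, the second is at most the first.
\end{definition}

\begin{definition}
A learner $A$ on $n$ examples is \emph{$\eps$-accurate} if $\E_{S\sim\D^n}\er_\D(A(S))\le\eps$ for every realizable $\D$. Let $\cI_\cH(n,\eps)$ be the infimum of $\eCMI(A)$ over $\eps$-accurate learners.
\end{definition}

\subsection{Generalization from eCMI}
The expected error of $A$ is at most twice its expected training error plus $3\eCMI_\D(A)/n$; see \cite{SZ20} and \cite[Theorem~2.1]{HW26}. Together with the $\Omega(d/n)$ lower bound on error, this forces eCMI $\Omega(d)$ when the training error is below a small multiple of $d/n$. For larger training errors it gives no lower bound.

\subsection{Base learners}
A base learner $\cB$ has \emph{rate $d\ge1$} if, for every $m\ge0$ and every realizable $\D$,
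\[
\E_{S\sim\D^m}\er_\D(\cB(S))\le \frac{d}{m+1}.
\]
Rate $O(d)$ is attained for total and partial binary classes of VC-dimension $d$ \cite{HLW94,AHHM21}, and for multiclass classes of DS dimension $d$ \cite{DS14,Pab26}. For total binary classes it is also attained by the majority of three empirical risk minimizers trained on disjoint thirds of the sample \cite{AHLZ24}.

\subsection{Our Contributions}
Below, $c$ and $C$ denote positive universal constants, which may change from line to line.

\begin{theorem}\label{thm:upper}
Suppose $\cH$ has a base learner of rate $d$. For all integers $n,J\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\eCMI(A)\le \frac{1600\pi^2d}{J}.
\]
Its expected error under every realizable distribution, and its expected training error on every realizable input, are at most $210\cdot4^Jd/(Jn)$. Consequently, for $\eps\ge Cd/n$,
\[
\cI_\cH(n,\eps)\le \frac{Cd}{\log(\eps n/d)}.
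\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every integer $d\ge1$ there are a partial binary class of VC-dimension $d$ and a total multiclass class of DS dimension $d$, each with the following property. Whenever $d/n\le\eps\le1/400$, every $\eps$-accurate learner $A$ has
\[
\sup_{\D\text{ realizable}}\eCMI_\D(A)\ge\frac{cd}{\log(2\eps n/d)}.
\]
\end{theorem}

\begin{theorem}\label{thm:binary}
For every total binary class $\cH$ of VC-dimension $d\ge2$ and every $Cd/n\le\eps\le1/1024$,
\[
cd\cdot\frac{d}{\eps n}\;\le\;\cI_\cH(n,\eps)\;\le\;Cd^2\Big(\frac{d}{\eps n}\Big)^{1/(240d)}.
\]
The upper bound also holds for $d=1$.
\end{theorem}

\subsection{Notation}
Logarithms are natural. For a fixed realizable supersample, $T$ is its set of distinct unlabeled points and $y(x)$ is the label of $x\in T$. We fix a default label $y_0\in\cY$. For a random element $F$ of a Hilbert space, $\Var F=\E\|F-\E F\|^2$. The \emph{total influence} of a Hilbert-valued function $f$ on $\{\pm1\}^n$ is
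\[
\Inf(f)=\sum_{i=1}^n\E\|f(\sigma)-f(\sigma^{i})\|^2,
\]
where $\sigma^{i}$ is $\sigma$ with coordinate $i$ flipped. Its square root is a seminorm.

\section{Our Approach}
\subsection{A multi-scale Majority-of-5 learner}
Algorithm~\ref{alg:vote} is a subsampled form of the learner of \cite{HW26}. Poisson multiplicities play the role of their duplicates adjustment. Algorithm~\ref{alg:main} draws the five blocks once and averages over all other randomness of the vote.

\medskip
\begin{algorithm}[H]
\KwIn{Examples $z=(z_1,\dots,z_n)$, sampling rate $\theta\le1/2$, blocks $\beta\in[5]^n$.}
Put each $i\in[n]$ in a set $R$ independently with probability $\theta$.

Let $\lambda=-\log(1-\theta/5)$. For $i\in R$, independently draw $N_i\sim\mathrm{Poisson}(\lambda)$ conditioned on $N_i\ge1$.

For $k\in[5]$, let $S_k$ list $N_i$ copies of $z_i$ for each $i\in R$ with $\beta_i=k$, in uniformly random order. Let $h_k=\cB(S_k)$, using independent randomness for each $k$.

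\Return $M$, where $M(x)$ is the label given by at least three of the $h_k$, or $y_0$ if there is none.
\caption{\textsc{Vote}$(z,\theta,\beta)$}\label{alg:vote}
\end{algorithm}

\medskip
\begin{algorithm}[H]
\KwIn{Examples $z=(z_1,\dots,z_n)$, number of scales $J$.}
Draw $\beta$ uniformly from $[5]^n$.

For $j\in[J]$ and $x\in\cX$, let $f_j(x)\in\ell_2(\cY)$ be the probability vector of $\textsc{Vote}(z,4^{-j},\beta)(x)$ given $z$ and $\beta$. Let $f(x)=\frac1J\sum_jf_j(x)$.

Independently for each $x$: if some $y\ne y_0$ has $f(x)_y>1/2$, set $h(x)=y$ with probability $\cos^2(\pi f(x)_y)$. In every other case set $h(x)=y_0$.

\Return $h$.
\caption{\textsc{Multi-scale Majority-of-5}$(z,J)$}\label{alg:main}
\end{algorithm}

\subsection{Proof Overview}
\paragraph{Information is quadratic in the fluctuations.}
Because the rounding is independent across points, eCMI is at most a constant times $\sum_{x\in T}\Inf(f(x))$. Giving a scale the weight $1/J$ therefore divides its own contribution by $J^2$.

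\paragraph{Different scales are nearly orthogonal.}
At sampling rate $\theta$, the prediction probability at $x$ fluctuates by $O(\sqrt\theta\,u(x))$, where $u(x)^2$ is the probability that the vote errs at $x$. The majority squares error probabilities, so $u$ itself sums to $O(d/\theta)$. The fluctuation vector thus has $\ell_\infty$ norm $O(\sqrt\theta)$ and $\ell_1$ norm $O(d/\sqrt\theta)$. The vectors for rates $\theta'\le\theta$ have inner product $O(d\sqrt{\theta'/\theta})$, and all $J^2$ inner products add up to $O(dJ)$.

\paragraph{The logarithm is necessary.}
In the hard instance each example has a hidden weight $t\in(0,1]$. The learner's error probability $g(t)$ is at least a constant at $t\approx1/w$, where $w=\eps n/d$, but is small on average. Each relevant training example carries Fisher information of order $1/t$ about $t$. Informally, the learner pays $\int t\,g'(t)^2\,dt$, which is $\Omega(1/\log w)$ by Cauchy--Schwarz. Section~\ref{sec:lower} gives the proof.

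\section{Reduction to Total influence}
The two lemmas of this section are standard in spirit. The first uses a leave-one-out bound on information, as in \cite{HDMR21,HRVG21}. The second is a Fourier form of the variance reduction achieved by subsampling.

\begin{lemma}\label{lem:info}
Suppose that, given $\sigma$, the bits $(L_x)_{x\in T}$ are independent with $\Pp(L_x=1\mid\sigma)=\sin^2a_x(\sigma)$ and $a_x(\sigma)\in[0,\pi/2]$. Then $I(L;\sigma)\le\sum_{x\in T}\Inf(a_x)$.
\end{lemma}
\begin{proof}
The coordinates of $\sigma$ are independent, so $I(L;\sigma)\le\sum_iI(L;\sigma_i\mid\sigma_{-i})$. Fix $\sigma_{-i}$, and let $P,P'$ be the two conditional laws of $L$, with angles $a_x,a'_x$. Bounding the KL divergence from each law to their average by the $\chi^2$ divergence, the information about $\sigma_i$ is at most
\[
\frac12\sum_l\frac{(P(l)-P'(l))^2}{P(l)+P'(l)}
\le\sum_l\Big(\sqrt{P(l)}-\sqrt{P'(l)}\Big)^2
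=2\Big(1-\prod_x\cos(a_x-a_x')\Big)\le\sum_x(a_x-a'_x)^2.
\]
Average over $\sigma_{-i}$ and sum over $i$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $R\subseteq[n]$ contain each index independently with probability $\theta\le1/2$, and let $\xi$ be further randomness, with $(R,\xi)$ independent of $\sigma$. Let $F$ be a bounded Hilbert-valued function of $(R,\xi,(\sigma_i)_{i\in R})$, and let $f(\sigma)=\E[F\mid\sigma]$. Then
\[
\Var f\le\theta\Var F,\qquad \Inf(f)\le4\theta\Var F.
\]
If $F$ is real and $\theta\le1/7$, then also $\E(f-\E f)^8\le(7\theta\Var F)^4$.
\end{lemma}
\begin{proof}
For $B\subseteq[n]$ let $\chi_B=\prod_{i\in B}\sigma_i$. Conditioning on $(R,\xi)$ shows that the Fourier coefficients of $f$ satisfy
\[
\hat f(B)=\E[F\chi_B]=\E\big[F\chi_B\one[B\subseteq R]\big].
\]
The random variables $\theta^{-|B|/2}\chi_B\one[B\subseteq R]$ are orthonormal. Bessel's inequality gives
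\[
\sum_{B\ne\emptyset}\theta^{-|B|}\|\hat f(B)\|^2\le\Var F.
\]
Now $\Var f=\sum_{B\neq\emptyset}\|\hat f(B)\|^2$ and $\Inf(f)=4\sum_B|B|\,\|\hat f(B)\|^2$. The first two claims follow since $k\theta^k\le\theta$ for $k\ge1$. The third follows from Bonami's inequality \cite{Bon70}, which states that $\|g\|_{L^q}^2\le\sum_B(q-1)^{|B|}\hat g(B)^2$ for $q\ge2$, applied to $g=f-\E f$ and $q=8$.
\end{proof}

\section{Guarantee on the conditional probability of error}
The next lemma adapts the conditional independence argument of \cite{HW26}. They use it to sum entropies, and we use it to sum square roots of error probabilities.

\begin{lemma}\label{lem:vote}
Let $\cB$ have rate $d$. Fix a realizable $\sz$, draw $\beta$ uniformly, and let $M=\textsc{Vote}(\sz_\sigma,\theta,\beta)$. Put $u(x)=\Pp(M(x)\ne y(x)\mid\beta)^{1/2}$, where the probability includes $\sigma$. Then
\[
\E_\beta\sum_{i,s}u(x_{i,s})\le\frac{50d}{\theta}.
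\]
Moreover, with $\beta$ uniform, \textsc{Vote} has expected error at most $50d/(\theta n)$ under every realizable distribution, and expected training error at most $50d/(\theta n)$ on every realizable input.
\end{lemma}
\begin{proof}
First fix $\sigma$ and $k$. An index is absent from $S_k$ with probability $1-\theta/5=e^{-\lambda}$, so the multiplicities in $S_k$ are independent $\mathrm{Poisson}(\lambda)$ variables. Hence $|S_k|$ is $\mathrm{Poisson}(\lambda n)$, and given its length, $S_k$ is i.i.d.\ from the empirical distribution of $\sz_\sigma$. The expected number of errors of $h_k$ on $\sz_\sigma$ is therefore at most
\begin{equation}\label{eq:voter}
n\,\E\frac{d}{|S_k|+1}\le\frac d\lambda\le\frac{5d}\theta.
\end{equation}

Now fix $\beta$ instead, and let $p_k(x)=\Pp(h_k(x)\ne y(x)\mid\beta)$. The five classifiers are independent given $\beta$. If $M$ errs at $x_{i,s}$, then at least three of them err there, and at least two of those have $k\ne\beta_i$. A union bound gives
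\[
u(x_{i,s})^2\le\sum_{\substack{k<k'\\k,k'\ne\beta_i}}p_k(x_{i,s})\,p_{k'}(x_{i,s})\le\Big(\sum_{k\ne\beta_i}p_k(x_{i,s})\Big)^2.
\]
For $k\ne\beta_i$, the classifier $h_k$ is independent of $\sigma_i$ given $\beta$, so
\[
\sum_sp_k(x_{i,s})=2\,\Pp(h_k\text{ errs on }z_{i,\sigma_i}\mid\beta).
\]
Sum over $i$ and $k$, average over $\beta$, and apply \eqref{eq:voter}. This gives the bound $2\cdot5\cdot5d/\theta$.

Since $u^2\le u$, the expected number of errors of $M$ on the whole supersample is at most $50d/\theta$. Taking an i.i.d.\ supersample and counting only the $n$ unused examples bounds the expected error. Taking $z_{i,1}=z_{i,-1}=z_i$ bounds the training error.
\end{proof}

\section{Influence of the multi-scale learner and Proof of the Main Theorem}
\begin{lemma}\label{lem:multi}
Fix a realizable $\sz$ and run Algorithm~\ref{alg:main} on $\sz_\sigma$. Regarding $f(x)$ as a function of $\sigma$ for each fixed $\beta$,
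\[
\E_\beta\sum_{x\in T}\Inf(f(x))\le\frac{1600d}J.
\]
\end{lemma}
\begin{proof}
Fix $\beta$. Let $M_j$ and $u_j$ be as in Lemma~\ref{lem:vote} with $\theta=4^{-j}$, and let $(e_y)$ be the standard basis of $\ell_2(\cY)$. Apply Lemma~\ref{lem:sub} to $F=e_{M_j(x)}$. Since $\Var F\le\E\|F-e_{y(x)}\|^2=2u_j(x)^2$, we get $\Inf(f_j(x))\le8\cdot4^{-j}u_j(x)^2$. The triangle inequality and $u_k\le1$ then give
\[
\Inf(f(x))\le\frac8{J^2}\Big(\sum_j2^{-j}u_j(x)\Big)^2
\le\frac{16}{J^2}\sum_j2^{-j}u_j(x)\sum_{k\ge j}2^{-k}
\le\frac{32}{J^2}\sum_j4^{-j}u_j(x).
\]
By Lemma~\ref{lem:vote}, $\E_\beta\sum_{x\in T}4^{-j}u_j(x)\le50d$ for each of the $J$ scales.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given $\beta$ and $\sigma$, the losses at the points of $T$ are independent, and they determine $L$. If $y(x)\ne y_0$, the prediction at $x$ is correct with probability $\sin^2\big(\pi(f(x)_{y(x)}-\frac12)_+\big)$. If $y(x)=y_0$, it is wrong with probability $\sin^2\big(\pi(\sup_{y\ne y_0}f(x)_y-\frac12)_+\big)$. In both cases the error probability is $\sin^2a_x$, where $a_x\in[0,\pi/2]$ is a $\pi$-Lipschitz function of $f(x)\in\ell_2(\cY)$. As $\beta$ is independent of $\sigma$, Lemmas~\ref{lem:info} and~\ref{lem:multi} yield
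\[
I(L;\sigma)\le I(L;\sigma\mid\beta)\le\pi^2\,\E_\beta\sum_{x\in T}\Inf(f(x))\le\frac{1600\pi^2d}J.
\]

For accuracy, consider any example $(x,y)$ and put $p=1-f(x)_y$. If $p<1/2$, the rounding errs with probability at most $\sin^2(\pi p)\le\pi p$. If $p\ge1/2$, the bound $\pi p$ is trivial. By Lemma~\ref{lem:vote}, both the expected error and the expected training error are at most
\[
\frac\pi J\sum_{j=1}^J\frac{50\cdot4^jd}n\le\frac{210\cdot4^Jd}{Jn}.
\]
The last claim follows by taking the largest $J$ with $210\cdot4^Jd/n\le\eps$.
\end{proof}

\section{A matching lower bound on distributional eCMI}\label{sec:lower}
Both of our lower bounds use the following consequence of Pinsker's inequality.

\begin{lemma}\label{lem:bias}
Let $\cG$ be independent of $\sigma$, and fix $Q\subseteq[n]$. For $i\notin Q$ let $b_i=\E[\sigma_i\mid\cG,\sigma_Q,L]$, where $\sigma_Q=(\sigma_a)_{a\in Q}$. Then $\E\|b\|^2\le2I(L;\sigma\mid\cG)$.
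\end{lemma}
\begin{proof}
Pinsker's inequality gives $\E b_i^2\le2I(L;\sigma_i\mid\cG,\sigma_Q)$. The signs are independent, so
\[
\sum_{i\notin Q}I(L;\sigma_i\mid\cG,\sigma_Q)\le I(L;\sigma_{[n]\setminus Q}\mid\cG,\sigma_Q)\le I(L;\sigma\mid\cG).\qedhere
\]
\end{proof}

\subsection{The concept classes}
Fix a graph on $\mathbb N$ that contains an order-preserving induced copy of every finite ordered graph, and write $e(v,v')\in\{0,1\}$ for its edge indicator. Let $\cX=\{0,\dots,d\}\times\mathbb N$, and call the first coordinate the \emph{part}. Let $\cH_d$ consist of all partial functions $h$ into $\{0,1\}$ with finite domain such that, wherever the values are defined,
\[
h(0,v)=0,\qquad e(v,v')\in\{h(r,v),h(r,v')\}\quad\text{for }r\ge1,\ v\ne v'.
\]
In each nonzero part, the positive points form a clique and the negative points an independent set. The clique versus independent set problem was first connected to partial concepts in \cite{AHHM21}.

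Two points of one nonzero part cannot both have the label $1-e(v,v')$, while one point from each nonzero part can be labeled freely. So $\cH_d$ has VC-dimension $d$.

For the multiclass class, extend each $h\in\cH_d$ by its own label $*_h$ outside its domain, a device similar to one in \cite{DS14}. A set of $k$ points is DS-shattered if it carries a finite nonempty family of patterns in which every pattern has, for each coordinate, a neighbor differing exactly there. If $k\ge2$, no such pattern contains a label $*_h$, since its neighbor in another coordinate would come from the same $h$. A binary family of this kind is the whole cube. Hence the DS dimension is $d$.

The rest of the section applies to both classes. Fix an $\eps$-accurate learner $A$, let $\kappa=\sup_\D\eCMI_\D(A)$ over realizable $\D$, and set
\[
\rho=\frac{40\eps}d,\qquad t_0=\frac1{8n\rho},\qquad m=4n^2.
\]
Then $d\rho\le1/10$ and $t_0\le1/8$. Fix $\eta\le\min\{1/100,\ d\rho t_0/(80n)\}$ with $1/\eta$ a positive integer.

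\subsection{A random realizable distribution}
We use the Ramsey theorem for ordered graphs \cite{NR77,AH78}: for all finite ordered graphs $F,G$ and every $k$, there is a finite ordered graph $G'$ such that every $k$-coloring of the copies of $F$ in $G'$ is constant on the copies of $F$ inside some copy of $G$. Here all copies are induced and order-preserving.

Consider a sequence $(S,z)$ of $n+1$ examples with binary labels and distinct vertices. Its \emph{type} records the parts, the labels, the edges and the relative order of the vertices. Let $q(S,z)$ be the probability that $A(S)$ errs on $z$, rounded up to a multiple of $\eta$. On unrealizable inputs, define $A$ arbitrarily.

\begin{lemma}\label{lem:ramsey}
There is a finite $W\subseteq\mathbb N$ that contains a copy of every ordered graph on $m$ vertices, such that for sequences with vertices in $W$, the value $q(S,z)$ depends only on the type.
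\end{lemma}
\begin{proof}
Color each set of $n+1$ vertices by its table of values of $q$, over all ways to arrange it as a sequence and to assign parts and labels. There are finitely many colors. Take a finite $G$ containing all ordered graphs on $m$ vertices, and iterate the Ramsey theorem over the finitely many ordered graphs $F$ on $n+1$ vertices.
\end{proof}

Build a random graph on $[m]$ as follows. Each vertex $v$ independently receives three \emph{attributes}:
\begin{itemize}
\item a part $r_v$, equal to each of $1,\dots,d$ with probability $\rho$ and otherwise $0$;
\item a label $y_v$, which is a fair bit if $r_v\ne0$ and is $0$ otherwise;
\item an independent weight $t_v$, uniform on $(0,1]$.
\end{itemize}
Given the attributes, the edges are independent. If $r_v=r_{v'}\ne0$, then $e_{vv'}=y_v$ with probability $t_v^2/(t_v^2+t_{v'}^2)$, and otherwise $e_{vv'}=y_{v'}$. All other pairs have $e_{vv'}=0$. Choose an embedding $\phi$ of this ordered graph into $W$, and let $\D$ be uniform on the examples $((r_v,\phi(v)),y_v)$. This distribution is realizable for both classes.

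Draw the supersample by drawing vertices $v_{i,s}\in[m]$ independently and uniformly. Let $\cG$ consist of the graph, its attributes and these draws. With probability at least $1/2$, independently of the graph, the $2n$ vertices are distinct. \emph{We condition on this event from now on.} The drawn vertices then have i.i.d.\ attributes, edges as above, and an independent uniformly random relative order.

Let $\bar v_a=v_{a,-\sigma_a}$ be the unused vertex of pair $a$, and let $\ell_a$ be the loss on its example. Losses and information are nonnegative, so the conditioning costs at most a factor two:
\begin{equation}\label{eq:cond}
I(L;\sigma\mid\cG)\le2\kappa,\qquad\E\ell_a\le2\eps.
\end{equation}

\subsection{Correlation between the losses and the training set}
Call $v$ and $v'$ \emph{rivals} if $r_v=r_{v'}\ne0$ and $y_v\ne y_{v'}$. Two given vertices are rivals with probability $d\rho^2/2$. Let $\zeta(v,v')$ be the derivative in $t_v$ of the log-likelihood of $e_{vv'}$ given the attributes. It is zero for non-rivals. For rivals with weights $t=t_v$ and $u=t_{v'}$,
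\[
\zeta(v,v')=\frac2t\Big(\one[e_{vv'}=y_v]-\frac{t^2}{t^2+u^2}\Big).
\]
Given the attributes, this has mean zero, variance $\nu(t,u)=4u^2/(t^2+u^2)^2$, and mean absolute value $t\,\nu(t,u)$. Direct integration gives
\begin{equation}\label{eq:int}
\int_0^\infty\nu(t,u)\,du=\frac\pi t,\qquad\int_0^\infty t\,\nu(t,u)\,dt=2.
\end{equation}
Define
\[
\psi(v,v')=-\one[t_v\ge t_0]\,(1-t_v)\,\zeta(v,v'),\qquad
\Psi_{ai}=\psi(\bar v_a,v_{i,1})-\psi(\bar v_a,v_{i,-1})\quad(a\ne i).
\]

\begin{lemma}\label{lem:signal}
For every $a\in[n]$, we have $\sum_{i\ne a}\E[\ell_a\sigma_i\Psi_{ai}]\ge d\rho/20$.
\end{lemma}
\begin{proof}
Let $q_a$ be the value of $q$ on the training sequence followed by the example of $\bar v_a$. By Lemma~\ref{lem:ramsey} it is a function of their type. Put
\[
g(t)=\E[q_a\mid r_{\bar v_a}\ne0,\ t_{\bar v_a}=t].
\]
By \eqref{eq:cond}, $\int_0^1g\le2\eps/(d\rho)+\eta\le0.06$.

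Next we bound $g(t_0)$. Modify the type by resetting the edge between $\bar v_a$ and each training vertex $v$ of the same part to $y_v$. The label of $\bar v_a$ is then a fair bit independent of the rest of the modified type. Every prediction is wrong for at least one of the two labels, so $q$ has mean at least $1/2$ on the modified type. When $t_{\bar v_a}=t_0$, the modification changes an edge with probability at most
\[
n\rho\int_0^1\frac{t_0^2}{t_0^2+u^2}\,du\le\frac{\pi n\rho t_0}2=\frac\pi{16}.
\]
Hence $g(t_0)\ge0.3$.

The weight of $\bar v_a$ affects the law of the type only through the $n$ edges from $\bar v_a$ to the training vertices. Their scores are bounded by $2/t$, so we may differentiate under the expectation:
\[
g'(t)=\sum_{i=1}^n\E\big[q_a\,\zeta(\bar v_a,v_{i,\sigma_i})\mid r_{\bar v_a}\ne0,\ t_{\bar v_a}=t\big].
\]
Integration by parts now gives
\[
\sum_{i=1}^n\E[q_a\psi(\bar v_a,v_{i,\sigma_i})]
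=-d\rho\int_{t_0}^1(1-t)g'(t)\,dt
=d\rho\Big((1-t_0)g(t_0)-\int_{t_0}^1g\Big)\ge\frac{d\rho}5.
\]
By \eqref{eq:int}, the term $i=a$ is at most $(d\rho^2/2)\cdot2\le d\rho/10$. For $i\ne a$, the edge between $\bar v_a$ and $\bar v_i$ is not part of the type, so $\E[q_a\psi(\bar v_a,\bar v_i)]=0$. Since $\sigma_i\Psi_{ai}=\psi(\bar v_a,v_{i,\sigma_i})-\psi(\bar v_a,\bar v_i)$, we obtain
\[
\sum_{i\ne a}\E[q_a\sigma_i\Psi_{ai}]\ge\frac{d\rho}{10}.
\]
Finally, $|\E[\ell_a\mid\cG,\sigma]-q_a|\le\eta$ and $|\Psi_{ai}|\le4/t_0$. Replacing $q_a$ by $\ell_a$ costs at most $4n\eta/t_0\le d\rho/20$.
\end{proof}

\subsection{Size of the score matrix and Proof of the lower bound}
The losses depend on $\Psi$, so we need a bound on $\Psi$ that is uniform over all loss vectors.

\begin{lemma}\label{lem:norm}
Fix $Q\subseteq[n]$. Let $\Psi_a=(\Psi_{ai})_{i\notin Q}$ and $\Lambda=\sup_{\|b\|\le1}\sum_{a\in Q}|\langle\Psi_a,b\rangle|$. Then
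\[
(\E\Lambda^2)^{1/2}\le13\,n\rho\sqrt{d\log(1/t_0)}.
\]
\end{lemma}
\begin{proof}
Let $\E'$ denote expectation given $\sigma_Q$ and the attributes of all $v_{i,s}$ with $i\notin Q$. Under this conditioning the rows $\Psi_a$, $a\in Q$, are independent. Center each $|\langle\Psi_a,b\rangle|$, symmetrize with independent signs $\epsilon_a$, and remove the absolute values by the contraction principle \cite[Lemma~6.3 and Theorem~4.12]{LT91}. The last two steps each cost a factor two in $L^2$, and leave $\|\sum_a\epsilon_a\Psi_a\|$. Thus
\begin{equation}\label{eq:sym}
(\E'\Lambda^2)^{1/2}\le\sup_{\|b\|\le1}\sum_{a\in Q}\E'|\langle\Psi_a,b\rangle|+4\Big(\sum_{a\in Q}\E'\|\Psi_a\|^2\Big)^{1/2}.
\end{equation}

Let $r$ and $t$ be the part and the weight of $\bar v_a$. Given also the attributes of $\bar v_a$, the variables $\psi(\bar v_a,v_{i,s})$ are independent and centered. So for $\|b\|\le1$, the second identity in \eqref{eq:int} gives
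\[
\E'\big[t\langle\Psi_a,b\rangle^2\big]\le\sum_{i\notin Q}\sum_sb_i^2\,\rho\int_0^1t\,\nu(t,t_{v_{i,s}})\,dt\le4\rho.
\]
The row $\Psi_a$ vanishes unless $r\ne0$ and $t\ge t_0$, and $\E'[t^{-1}\one[r\ne0,\,t\ge t_0]]=d\rho\log(1/t_0)$. By Cauchy--Schwarz,
\[
\E'|\langle\Psi_a,b\rangle|\le2\rho\sqrt{d\log(1/t_0)}.
\]
The first identity in \eqref{eq:int} gives $\E\|\Psi_a\|^2\le2n\cdot d\rho^2\cdot\pi\log(1/t_0)$. Take $L^2$ norms in \eqref{eq:sym} and use $2+4\sqrt{2\pi}\le13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $a\neq i$, a uniformly random $Q\subseteq[n]$ contains $a$ and omits $i$ with probability $1/4$. By Lemma~\ref{lem:signal}, some fixed $Q$ satisfies
\[
\sum_{a\in Q}\sum_{i\notin Q}\E[\ell_a\sigma_i\Psi_{ai}]\ge\frac{nd\rho}{80}.
\]
For $a\in Q$, both $\ell_a$ and $\Psi_a$ are functions of $(\cG,\sigma_Q,L)$. We may therefore replace each $\sigma_i$ by the $b_i$ of Lemma~\ref{lem:bias}. That lemma, \eqref{eq:cond} and Lemma~\ref{lem:norm} give
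\[
\frac{nd\rho}{80}\le\E\sum_{a\in Q}\ell_a\langle\Psi_a,b\rangle\le\E\big[\|b\|\Lambda\big]\le2\sqrt\kappa\cdot13\,n\rho\sqrt{d\log(1/t_0)}.
\]
Since $1/t_0=320\eps n/d$, we conclude that $\kappa\ge d/\big(2080^2\log(320\eps n/d)\big)$.
\end{proof}

\section{Total binary classes}
A total class has small covers on every finite set of points, whereas $\cH_d$ need not. This makes the fluctuations of the vote approximately low-dimensional, so correlated noise can hide them. In this section the labels are $\pm1$.

\subsection{Upper bound in Theorem~\ref{thm:binary}}
Let $\cB$ be the majority of three empirical risk minimizers, which has rate $Cd$. Fix $\theta\le1/7$ and let $M=\textsc{Vote}(z,\theta,\beta)$ with $\beta$ uniform. Then $M$ is a fixed Boolean function of $15$ members of $\cH$. Averaging over all randomness, now including $\beta$, define
\[
f(x)=\E[M(x)\mid z],\qquad K(x,x')=\E[M(x)M(x')\mid z].
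\]
The learner draws a centered Gaussian process $G$ on $\cX$ with covariance
\[
\gamma^2\big(\one[x=x']+\tau K(x,x')\big),\qquad\tau=\theta^{3/4},\quad\gamma^{-2}=64\log(1/\theta).
\]
It predicts $\sign f(x)$ if $|f(x)|\ge1/2$, and $\sign(f(x)+G(x))$ otherwise.

This learner can err only where $M$ errs with probability above $1/4$. By Lemma~\ref{lem:vote}, its expected error is at most $Cd/(\theta n)$.

Fix a realizable $\sz$ and let $z=\sz_\sigma$. For $x\in T$ put $p_\sigma(x)=\Pp(M(x)\ne y(x)\mid\sigma)$ and $\bar p(x)=\E p_\sigma(x)$. Let $U=\{x\in T:\bar p(x)>1/8\}$, which does not depend on $\sigma$. Lemma~\ref{lem:vote} gives
\begin{equation}\label{eq:U}
|U|\le8\sum_{x\in T}\bar p(x)\le\frac{Cd}\theta.
\end{equation}
Let $V=(f(x)+G(x))_{x\in U}$.

\begin{lemma}\label{lem:local}
$I(L;\sigma)\le I(V;\sigma)+Cd\theta$.
\end{lemma}
\begin{proof}
For $x\in T\setminus U$, let $B_x$ be the loss at $x$. By Markov's inequality and the eighth-moment bound of Lemma~\ref{lem:sub},
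\[
\Pp(B_x=1)\le\Pp\big(p_\sigma(x)-\bar p(x)>1/8\big)\le8^8(7\theta\bar p(x))^4.
\]
For $x\in U$, let $B_x$ indicate that the prediction differs from $\sign V_x$. This requires $|G(x)|\ge1/2$. Given $\sigma$, the variance of $G(x)$ is at most $2\gamma^2$, so $\Pp(B_x=1)\le2e^{-1/(16\gamma^2)}=2\theta^4$.

The vector $L$ is a function of $V$ and these bits, and a bit of mean $p$ has entropy at most $2\sqrt p$. Therefore
\[
I(L;\sigma)\le I(V;\sigma)+C\theta^2\Big(|U|+\sum_{x\in T}\bar p(x)\Big),
\]
and \eqref{eq:U} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:gauss}
$I(V;\sigma)\le Cd^2\theta^{1/(240d)}$.
\end{lemma}
\begin{proof}
Restrict all vectors and matrices to $U$. Put $\Sigma=\mathrm{Id}+\tau K$, and let bars denote averages over $\sigma$. Given $\sigma$, the vector $V$ has law $\mathcal N(f,\gamma^2\Sigma)$. Comparing with the fixed law $\mathcal N(\bar f,\gamma^2\bar\Sigma)$ gives
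\begin{equation}\label{eq:KL}
I(V;\sigma)\le\frac1{2\gamma^2}\E\|\bar\Sigma^{-1/2}(f-\bar f)\|^2+\E\KL\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\bar\Sigma)\big).
\end{equation}

\emph{The covariance term.} Let $\Delta=\Sigma-\bar\Sigma$. The KL divergences in the two directions add up to $\frac12\tr(\bar\Sigma^{-1}\Delta\Sigma^{-1}\Delta)$. This is at most $\frac12\|\Delta\|_F^2$, because $\Sigma,\bar\Sigma\succeq\mathrm{Id}$. Lemma~\ref{lem:sub}, applied to $MM^\top$ with the Frobenius norm, gives
\[
\E\|\Delta\|_F^2\le\tau^2\theta|U|^2\le Cd^2\theta^{1/2}.
\]

\emph{The mean term.} Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\bar K=\E MM^\top$. Lemma~\ref{lem:sub}, applied to $\bar\Sigma^{-1/2}M$, shows that for every integer $N\geq1$,
\[
\E\|\bar\Sigma^{-1/2}(f-\bar f)\|^2\le\theta\sum_k\frac{\mu_k}{1+\tau\mu_k}\le\theta\Big(\frac N\tau+\sum_{k>N}\mu_k\Big).
\]
By Haussler's theorem \cite{Hau95}, for $\alpha\in(0,1]$ the restriction of $\cH$ to $U$ has a cover of Hamming radius $\alpha|U|$ and size at most $e(d+1)(2e/\alpha)^d\le(30/\alpha)^d$. Take $\alpha=30\,\theta^{1/(120d)}$; if $\alpha>1$, a single vector is a cover. Then the possible values of $M$ have a cover by sign vectors, of radius $15\alpha|U|$ and size $N\le\theta^{-1/8}$.

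The squared Euclidean distance from $M$ to the span of this cover is at most $60\alpha|U|$. The sum $\sum_{k>N}\mu_k$ is the least mean squared distance from $M$ to a subspace of dimension at most $N$, so it is also at most $60\alpha|U|$. Substituting into \eqref{eq:KL} and using \eqref{eq:U},
\[
I(V;\sigma)\le C\log(1/\theta)\big(\theta^{1/8}+d\theta^{1/(120d)}\big)+Cd^2\theta^{1/2}.
\]
The claim follows from $\log(1/\theta)\le240d\,\theta^{-1/(240d)}$.
\end{proof}

Choosing $\theta=Cd/(\eps n)$ makes the learner $\eps$-accurate, and $\theta\le1/7$ once $\eps n/d$ exceeds a universal constant. Lemmas~\ref{lem:local} and~\ref{lem:gauss} then prove the upper bound.

\subsection{Lower bound in Theorem~\ref{thm:binary}}
Let $A$ be $\eps$-accurate and let $\kappa=\sup_\D\eCMI_\D(A)$ over realizable $\D$. Put $k=d-1$ and $\rho=512\eps/k$, so that $k\rho\le1/2$. Take shattered points $x_0,\dots,x_k$ with independent fair labels, and independent uniform $u_1,\dots,u_k\in(0,1]$. Let $\D$ give mass $\rho u_r^2$ to $x_r$ for $r\ge1$, and the remaining mass $p_0\ge1/2$ to $x_0$.

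For $r\ge1$, let $\ell_r$ be the loss of the learner at $x_r$, and let $g_r(u)=\E[\ell_r\mid u]$. This is a polynomial in $u$, and it equals $1/2$ at $u_r=0$. Accuracy gives $\sum_r\E[\rho u_r^2g_r]\le\eps$. Splitting at $u_r=1/8$, we get $\sum_r\E g_r\le k/8+64\eps/\rho=k/4$. Integration by parts yields
\begin{equation}\label{eq:parts}
-\sum_r\E\big[(1-u_r)\,\partial_{u_r}g_r\big]=\sum_r\Big(\frac12-\E g_r\Big)\ge\frac k4.
\end{equation}

Let $\zeta_r(x)=\partial_{u_r}\log\D(x)$. It equals $2/u_r$ at $x_r$, equals $-2\rho u_r/p_0$ at $x_0$, and vanishes elsewhere. The score of an unused example has mean zero given $\D$ and the output, so
\[
\partial_{u_r}g_r=\sum_i\E\big[\ell_r\,\sigma_i\big(\zeta_r(x_{i,1})-\zeta_r(x_{i,-1})\big)\mid u\big].
\]
If $x_r$ does not occur in the supersample, its label is a fair bit independent of the output and the scores. On that event we may replace $\ell_r$ by $1/2$ without changing the last display. Call the modified loss $\ell'_r$. It is a function of $L$ and $\cG=(\D,\tilde Z)$.

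Put $\psi=-\sum_r(1-u_r)\ell_r'\zeta_r$ and $Y_i=\psi(x_{i,1})-\psi(x_{i,-1})$. By \eqref{eq:parts}, $\E\sum_i\sigma_iY_i\ge k/4$. For every value of the losses,
\[
|\psi(x_r)-\psi(x_0)|\le\frac2{u_r}+k\rho\le\frac3{u_r},
\]
so $\E Y_i^2\le4\,\E\sum_r\rho u_r^2\cdot9/u_r^2=36k\rho$. Lemma~\ref{lem:bias} with $Q=\emptyset$ and Cauchy--Schwarz give
\[
\frac k4\le\E\langle b,Y\rangle\le\sqrt{2\kappa\cdot36nk\rho}.
\]
Since $k\rho=512\eps$ and $k\ge d/2$, we obtain $\eCMI(A)\ge\kappa\ge cd^2/(\eps n)$. This completes the proof of Theorem~\ref{thm:binary}.

\section{Conclusions}
The $O(d)$ bound of \cite{HW26} is one end of a trade-off. With $w=\eps n/d$, the least eCMI for the hardest multiclass or partial class of dimension $d$ is $\Theta(d/\log w)$ whenever $Cd/n\le\eps\le1/400$, in both the worst-case and the distributional sense. Total binary classes have the same optimal error rate, but their information complexity decays polynomially in $w$.

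For total binary classes we have not determined the exact trade-off. For $d\ge2$ our bounds are $\Omega(d/w)$ and $O(\min\{d/\log w,\ d^2w^{-1/(240d)}\})$, and it is open whether the exponent can be made independent of $d$. Our learners are randomized and improper, and we make no claim about their running time.

\end{document}
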